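\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Ordinal mechanisms and cardinal stability in two-sided matching: a sharp factor of two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close a clearinghouse that sees only rankings can come to stability in the cardinal sense. For marriage markets with $n$ agents on each side and strict, complete rankings, we construct a random mechanism that is obviously strategy-proof for both sides. Under every positive cardinal representation of the rankings, no coalition can more than double the expected utility of each of its members. No rule based on rankings guarantees a smaller factor for all $n$, even if it ignores incentives. The mechanism uses $O(n\log n)$ bits of communication, and each pair blocks its outcome with probability at most one half. No smaller constant probability can be guaranteed for all $n$ by a lottery over obviously strategy-proof mechanisms, or with $o(n^2)$ bits.
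\end{abstract}

\section{Introduction}

We study what a matching market loses by asking its participants for rankings only. Clearinghouses such as the one for medical residents do not learn how strongly anyone prefers one partner to another, and they arrange no payments. The participants do have cardinal utilities, and a group of them might gain a great deal by leaving and settling matters with lotteries or transfers. We ask how well a clearinghouse can limit such gains without knowing the utilities.

Echenique and Galichon (2017) make this question precise for stable matchings. They call a matching \emph{no-trade stable} if it survives the introduction of transfers, with none being paid. Every stable matching is no-trade stable for \emph{some} cardinal representation of the rankings. For a given representation it need not be, however the agents' utilities are weighted, and the welfare forgone can be arbitrarily large. A clearinghouse does not get to choose the representation. It needs one outcome that does well for \emph{all} of them.

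It also needs the rankings to be truthful, and no stable mechanism is strategy-proof for both sides (Roth, 1982). Random serial dictatorship is strategy-proof, but when each side has a common ranking it matches the best man with the best woman with probability only $1/n$.

Our main result is that one mechanism overcomes both obstacles at the cost of a factor of two, and that this factor is the best possible. We work in the one-to-one model with strict rankings, where every partner is acceptable and gives positive utility.

In the \emph{relay mechanism}, a man and a woman each name a partner. The two agents they name go next, and so on. A coin decides whether the names given in the odd rounds or those given in the even rounds become marriages. However the coin falls, the mechanism is obviously strategy-proof for all men and all women. No pair blocks both of the possible matchings. For every cardinal representation, the lottery satisfies the weighted no-trade inequalities up to a factor of two. In particular, no coalition of any size can more than double the expected utility of each of its members (Theorem~\ref{thm:relay}).

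We then prove three lower bounds. First, no rule that uses only rankings has a factor below $2-o(1)$, even against coalitions of at most four agents (Theorem~\ref{thm:ordinal}). A planner who knew the utilities could achieve the factor one. By this measure, ignorance of utilities costs a factor of exactly two in large markets, and strategy-proofness on both sides costs nothing more. Second, under any lottery over obviously strategy-proof mechanisms there is a market in which some pair blocks with probability at least $1/2-o(1)$ (Theorem~\ref{thm:osp}). Third, holding every pair's blocking probability to a constant below $1/2$ takes $\Omega(n^2)$ bits of communication, whereas $O(n\log n)$ bits suffice at $1/2$ (Theorem~\ref{thm:comm}). We also extend the factor of two to hospitals with additive utilities, with incentives for doctors only, and we show that any factor above two can be had with polynomially bounded welfare weights if incentives are set aside.

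The closest earlier work on reconciling stability with incentives is Gudmundsson (2019). His rule pairs each agent half of the time with each neighbour on a top trading cycle, so the device of giving everyone a turn as chooser and a turn as chosen is already his. Its incentive property is weaker than ours: no misreport stochastically dominates the truth. What happens within one of our rounds is the ``unmatched-by-default'' step of Bade and Root (2023). Growing a greedy path and splitting it into two matchings is the method of Drake and Hougardy (2003) for approximating a maximum-weight matching. Ravindranath et al.\ (2021) and Sugano (2025) search for strategy-proof or nearly strategy-proof mechanisms with little instability, by machine learning and by linear programming. We know of no earlier mechanism that is strategy-proof for both sides under all utilities and has a guarantee, for every pair or for every coalition, that does not deteriorate with $n$.

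Theorem~\ref{thm:osp} is a quantitative, two-sided counterpart to the result of Ashlagi and Gonczarowski (2018) that stable mechanisms are not obviously strategy-proof. Quadratic communication bounds are due to Segal (2007) for exact stability, and to Gonczarowski et al.\ (2019) for matchings that share most of their couples with a stable one. We adapt the latter's encoding of sets as rankings. Guarantees that hold for all utilities consistent with given rankings are the subject of the literature on distortion: see Ebadian et al.\ (2022) for a logarithmic approximation to the core in voting, and Filos-Ratsikas and Kalantzis (2026) for welfare comparisons among stable matchings.

\section{The Marriage Problem}

\subsection{The model}

There is a set $M$ of $n$ men and a set $W$ of $n$ women. Each agent $a$ has a strict ranking $>_a$ of the whole of the other side, with weak order $\geq_a$. A profile $P$ of rankings defines an \emph{ordinal market}. A \emph{representation} of $P$ gives each agent $a$ a utility $U_a(b)>0$ for each possible partner $b$, with $U_a(b)>U_a(b')$ exactly when $b>_a b'$. Being single is worth zero. Nothing else is assumed about utilities.

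A \emph{matching} pairs each man with a different woman. A \emph{lottery} $\pi$ is a probability distribution over matchings. We write $\pi_{ij}$ for the probability that man $i$ marries woman $j$, and $U_a(\pi)$ for the expected utility of $a$. An \emph{ordinal rule} assigns a lottery to each profile.

\subsection{Solution concepts}

\subsubsection{Blocking}

A man and a woman \emph{block} a matching if each prefers the other to his or her partner. A rule has \emph{blocking probability at most $\delta$} if, at every profile, every pair blocks the realized matching with probability at most $\delta$. This is a promise to each pair, and not only a bound on the number of blocking pairs.

The cardinal notion allows larger groups. A \emph{coalition} is a nonempty set $S$ of agents. It may use any lottery $\rho$ over matchings among its own members, possibly leaving some of them single.

\begin{defn}
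Fix a representation and $\alpha\geq1$. A coalition $S$ \emph{$\alpha$-blocks} $\pi$ if it has a lottery $\rho$ with $U_a(\rho)>\alpha U_a(\pi)$ for all $a\in S$. The \emph{$\alpha$-core} is the set of lotteries that no coalition $\alpha$-blocks.
\end{defn}

The $1$-core is the usual ex-ante core. It is nonempty for each representation, since balanced games have nonempty cores (Scarf, 1967).\footnote{A balanced combination of the coalitions' lotteries gives a matrix with row and column sums at most one. It can be raised to a bistochastic matrix, which comes from a lottery by the Birkhoff--von Neumann theorem. So the game is balanced.} The difficulty is that it changes with the representation.

\subsubsection{No-trade stability}

\begin{defn}
Fix a representation. A lottery $\pi$ is \emph{weighted no-trade stable with factor $\alpha$} if there are weights $\lambda_a>0$ such that, for all $i\in M$ and $j\in W$,
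\begin{equation}\label{eq:nt}
\lambda_iU_i(j)+\lambda_jU_j(i)\leq\alpha\bigl(\lambda_iU_i(\pi)+\lambda_jU_j(\pi)\bigr).
\end{equation}
\end{defn}

For a deterministic matching and $\alpha=1$, this is the reweighted no-trade condition of Echenique and Galichon (2017, Section 4.1). It belongs to the family of Shapley's (1969) $\lambda$-transfer solutions and the inner core.

\begin{obs}\label{obs:core}
If \eqref{eq:nt} holds, then for every coalition $S$ and each of its lotteries $\rho$,
\begin{equation}\label{eq:welfare}
\sum_{a\in S}\lambda_aU_a(\rho)\leq\alpha\sum_{a\in S}\lambda_aU_a(\pi).
\end{equation}
In particular, $\pi$ is in the $\alpha$-core.
\end{obs}

To see this, multiply \eqref{eq:nt} by $\rho_{ij}$ and sum. Transfers within $S$ leave the left side of \eqref{eq:welfare} unchanged if a unit of money is worth $1/\lambda_a$ to agent $a$. So the coalition cannot $\alpha$-block even with transfers at those rates.

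Stable matchings come with no such guarantee, whatever $\alpha$ is.

\begin{ex}\label{ex:cycle}
Four agents have first choices that form a cycle, $m_1\to w_1\to m_2\to w_2\to m_1$. Each has as second choice a personal \emph{reserve}, who ranks him or her first, so $n=4$. In a stable matching none of the four does worse than the reserve. Hence no two of them marry, and the only stable matching gives each the reserve. Suppose that each of the four values the first choice at $1$ and the reserve at $\epsilon$. By tossing a coin between their two matchings, they all get more than $1/2$. They therefore $\alpha$-block for every $\alpha\leq1/(2\epsilon)$.
\end{ex}

\subsubsection{Incentives}

A deterministic \emph{mechanism} is a finite game tree of perfect information, with a matching at each leaf and a prescribed move at each node for each ranking of the agent who moves there. A profile $P$ determines a play, and with it a partner $f_a(P)$ for each $a$. The mechanism is \emph{obviously strategy-proof} (OSP) if the following holds for all agents $a$ on both sides:
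\begin{equation}\label{eq:osp}
\text{if the plays at $P$ and $P'$ part at a node of $a$, then } f_a(P)\geq_a f_a(P'),
\end{equation}
where $\geq_a$ is $a$'s ranking in $P$. This is the notion of Li (2017), in the form used by Ashlagi and Gonczarowski (2018). Taking $P'$ to differ from $P$ only in $a$'s ranking shows that OSP implies strategy-proofness. In a lottery over OSP mechanisms, truthful play is therefore dominant for every representation, even for an agent who knows which mechanism was drawn.

\section{The relay mechanism}

The mechanism has $n$ rounds. In each round one man $m$ and one woman $w$ are \emph{active}. An agent is \emph{available} if he or she was not active in an earlier round; thus $m$ and $w$ are available. The first active couple is fixed in advance. A round has up to three moves.
\begin{enumerate}
\item $m$ names his favourite available woman.
\item $w$ names her favourite available man, except that she may name $m$ only if he named her.
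\item If $m$ named $w$ and she named someone else, $m$ names instead his favourite available woman other than $w$.
\end{enumerate}
Let $s(a)$ be the agent whom $a$ finally names. If $m$ and $w$ name each other, the next active couple is the first man and the first woman, in a fixed order, who have not yet been active. Otherwise it consists of $s(w)$ and $s(m)$.

A fair coin makes either the odd rounds or the even rounds \emph{binding}. An agent $a$ who is active in a binding round marries $s(a)$. The active agents of a nonbinding round marry those who named them in the preceding round. If they were not so named, they marry each other. Names given in nonbinding rounds thus serve only to pass the turn.

\begin{thm}\label{thm:relay}
The relay mechanism has the following properties.

(a) For each outcome of the coin, it is obviously strategy-proof for both sides.

(b) Its blocking probability is at most $1/2$: no pair blocks both of its matchings.

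(c) For every profile and every representation, its lottery is weighted no-trade stable with factor $2$, and hence is in the $2$-core.
\end{thm}

All proofs are in the Appendix. The idea of this one is that an agent's move either picks his own partner or comes after his partner has been settled. Both matchings come from the same sequence of moves. In any coalition, therefore, some member has had the choice of all the others, and receives that choice half of the time. In Example~\ref{ex:cycle}, if $m_1$ and $w_1$ start, then $w_1$ names $m_2$ and marries him with probability at least $1/2$. No coalition can offer her more than twice what she gets.

The guarantees are ex ante. The realized matching need not be stable or Pareto efficient, and two agents who rank each other first may be separated with probability $1/2$.

The guarantee for coalitions carries over to residency markets. Let hospital $h$ have $q_h$ seats, with as many seats in total as there are doctors. Rankings are strict and complete, utilities are positive, and a hospital's utility is the sum of its utilities for its doctors. A hospital that joins a coalition brings all of its seats. Run the relay mechanism with each seat as an agent who has its hospital's ranking, and with doctors ordering the seats of one hospital in a fixed way.

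\begin{prop}\label{prop:hospitals}
In this many-to-one market, the relay mechanism is obviously strategy-proof for doctors, and its lottery is in the $2$-core for every representation.
\end{prop}

\section{Optimality of the relay mechanism}

\subsection{Linking ordinal rules and cardinal stability}

The first lower bound makes no assumption about incentives.

\begin{thm}\label{thm:ordinal}
There is a constant $C$ such that, for all large $n$, some ordinal market with $n$ agents on each side has the following property. If $1\leq\alpha<2-C\sqrt{(\log n)/n}$, then every lottery is $\alpha$-blocked, under some representation, by a coalition of at most four agents.
\end{thm}

Together with Theorem~\ref{thm:relay} and Observation~\ref{obs:core}, this shows that the best factor for an ordinal rule tends to $2$, both for the core and for weighted no-trade stability.

The market is a large version of Example~\ref{ex:cycle} in which nobody's liking is returned. An agent may value her reserve almost as much as the partners she likes. So a rule with $\alpha<2$ must match her with an admirer less than half of the time. She may also value the reserve at almost nothing. With matches to admirers so scarce, we can then find four agents who do nearly twice as well on their own.

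\subsection{Incentives and communication}

Deferred acceptance has blocking probability zero, so a lower bound on that quantity needs some restriction on the mechanism. Either of two features of the relay mechanism is enough to make $1/2$ optimal.

\begin{thm}\label{thm:osp}
If a lottery over mechanisms that are obviously strategy-proof for both sides has blocking probability at most $\delta$, then $\delta\geq1/2-O(n^{-1/5})$.
\end{thm}

For communication, suppose that one party knows all the men's rankings and another knows all the women's. They share a source of randomness, and exchange messages until both know a matching. A lower bound in this model also applies when each agent communicates separately. The relay mechanism uses at most $3n\lceil\log_2n\rceil$ bits.

\begin{thm}\label{thm:comm}
For each fixed $\delta<1/2$, every protocol with blocking probability at most $\delta$ uses $\Omega(n^2)$ bits in the worst case.
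\end{thm}

We do not know whether Theorem~\ref{thm:osp} remains true for mechanisms that are strategy-proof for both sides but not obviously so.

\subsection{Welfare weights and the price of no transfers}

Echenique and Galichon (2017, Section 4.2) compare the largest attainable weighted welfare with that of a stable matching. They keep the weights away from zero and find that the ratio, their price of no transfers, is unbounded. By \eqref{eq:welfare}, the relay lottery has a ratio of at most two for suitable weights. Those weights may be exponentially unequal, however. If we set incentives aside, this can be avoided at an arbitrarily small cost in the factor.

\begin{prop}\label{prop:weights}
For every $\alpha>2$ there are a constant $g$ and an ordinal rule with the following property. For every $n\geq2$, every profile, and every representation in which each agent values the first choice at $1$, the lottery satisfies \eqref{eq:nt} with weights that sum to one and are all at least $n^{-g}$. At those weights, no lottery has more than $\alpha$ times its weighted welfare.
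\end{prop}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ashlagi, I., and Y. A. Gonczarowski (2018). Stable matching mechanisms are not obviously strategy-proof. \emph{Journal of Economic Theory} 177.

Bade, S., and J. Root (2023). Royal processions: incentives, efficiency and fairness in two-sided matching. \emph{ACM Conference on Economics and Computation}.

Drake, D. E., and S. Hougardy (2003). A simple approximation algorithm for the weighted matching problem. \emph{Information Processing Letters} 85.

Ebadian, S., A. Kahng, D. Peters, and N. Shah (2022). Optimized distortion and proportional fairness in voting. \emph{ACM Conference on Economics and Computation}.

Echenique, F., and A. Galichon (2017). Ordinal and cardinal solution concepts for two-sided matching. \emph{Games and Economic Behavior} 101. arXiv:2102.04337.

Filos-Ratsikas, A., and G. Kalantzis (2026). The distortion of stable matching. arXiv:2602.14961.

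Gonczarowski, Y. A., N. Nisan, R. Ostrovsky, and W. Rosenbaum (2019). A stable marriage requires communication. \emph{Games and Economic Behavior} 118.

Gudmundsson, J. (2019). Compromises and Rewards: stable and non-manipulable probabilistic matching. \emph{International Journal of Game Theory} 48. Earlier version: Sequences in pairing problems (2014).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

Kalyanasundaram, B., and G. Schnitger (1992). The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics} 5.

Li, S. (2017). Obviously strategy-proof mechanisms. \emph{American Economic Review} 107.

Ravindranath, S. S., Z. Feng, S. Li, J. Ma, S. D. Kominers, and D. C. Parkes (2021). Deep learning for two-sided matching. arXiv:2107.03427.

Razborov, A. A. (1992). On the distributional complexity of disjointness. \emph{Theoretical Computer Science} 106.

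Roth, A. E. (1982). The economics of matching: stability and incentives. \emph{Mathematics of Operations Research} 7.

Scarf, H. E. (1967). The core of an $N$ person game. \emph{Econometrica} 35.

Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. \emph{Journal of Economic Theory} 136.

Shapley, L. S. (1969). Utility comparison and the theory of games. In \emph{La D\'ecision}. Paris: CNRS.

Sugano, T. (2025). Minimizing instability in strategy-proof matching mechanism using a linear programming approach. arXiv:2502.12431.

\endgroup

\appendix

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:relay}}

Each agent is active exactly once. The couple of a binding round name either each other or the couple of the next round, which is nonbinding. The couple of a nonbinding round either were named in the preceding round or marry each other. So every agent has exactly one partner, and the outcome is a matching.

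\begin{lemma}\label{lem:order}
Under truthful play, the agents can be listed as $a_1,\dots,a_{2n}$ so that $s(a)\geq_a b$ whenever $b$ is on the other side from $a$ and comes later in the list.
\end{lemma}

\begin{proof}
List the agents by round. Within a round, put $w$ first if $m$ named her at move 1, and put $m$ first otherwise. The one who is put first names the best of all available agents on the other side. The other finally names someone at least as good as every available agent outside the active couple.
\end{proof}

(a) Fix the coin. If an agent's round is nonbinding, his or her partner is determined before that round begins, so \eqref{eq:osp} holds with equality. Consider a binding round. At moves 2 and 3, the mover marries whomever he or she names, and truthful play names the best option. At move 1, if the favourite of $m$ is not $w$, truthful play gives him the best available woman. If it is $w$, truthful play gives him either $w$ or the best of the other available women, while any other move gives him one of those other women. So \eqref{eq:osp} holds in all cases.

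(b) Take a man and a woman, and call them $a$ and $b$ with $a$ earlier in the list. When the round of $a$ is binding, $a$ marries $s(a)\geq_a b$, so the pair does not block.

(c) Let $\underline U>0$ and $\overline U$ be the smallest and largest of the numbers $U_a(b)$. Give $a_k$ the weight $(\underline U/\overline U)^k$. Take $a$ and $b$ as in (b). Agent $a$ marries $s(a)$ on one side of the coin and gets at least $\underline U$ on the other. Hence $2U_a(\pi)\geq U_a(b)+\underline U$. Also $\lambda_a\underline U\geq\lambda_b\overline U$. Therefore
\[
2\lambda_aU_a(\pi)\geq\lambda_aU_a(b)+\lambda_b\overline U\geq\lambda_aU_a(b)+\lambda_bU_b(a),
\]
which implies \eqref{eq:nt} with $\alpha=2$. \qed

\subsection{Proof of Proposition~\ref{prop:hospitals}}

A weakly better seat belongs to a weakly better hospital, so the claim about incentives follows from Theorem~\ref{thm:relay}(a).

Apply Lemma~\ref{lem:order} to doctors and seats, and place each hospital at the position of its last seat. Consider the earliest member of a coalition. If it is a doctor $d$, every hospital in the coalition has a seat later than $d$. With probability at least $1/2$, then, $d$ gets a hospital at least as good as all of them. If it is a hospital $h$, every doctor in the coalition is later than all the seats of $h$. Each seat then gets, with probability at least $1/2$, a doctor at least as good as all of them, and we can sum over the seats. In both cases the coalition cannot more than double this member's expected utility. \qed

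\subsection{Test markets}

The three lower bounds use one family of markets. Fix $L\leq n/2$. On each side, $L$ agents are \emph{principals}, numbered $1,\dots,L$. Each principal has a separate \emph{reserve} on the other side, who is not a principal and who ranks that principal first. The rankings of all nonprincipals are fixed.

Each principal \emph{likes} some set of principals on the other side. He or she ranks these first, with lower numbers preferred, then the reserve, and then everyone else according to a fixed order. Thus making $a$ like $b$ raises $b$ in the ranking of $a$ and leaves the order of all the others unchanged.

A pair is \emph{mutual} if each member likes the other. Given a matching, a principal is \emph{taken} if he or she is married to a principal who likes him or her. We shall use the following fact repeatedly.
\begin{quote}
(F) A taken principal who belongs to no mutual pair is married to someone worse than the reserve, and so blocks with the reserve.
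\end{quote}

For principal man $i$, let $k_i$ be the number of his wife if he likes her, and let $k_i=L$ otherwise. Define $k'_j$ in the same way for principal woman $j$. A mutual pair $(i,j)$ fails to block only if
\begin{equation}\label{eq:cases}
j>k_i,\qquad\text{or}\qquad i>k'_j,\qquad\text{or}\qquad\text{$i$ and $j$ are married.}
\end{equation}
The number of all pairs of principals with $j>k_i$ is
\begin{equation}\label{eq:count}
\sum_{i=1}^L(L-k_i)=\sum_{k=1}^L(L-k)\,\mathbf 1\{\text{woman $k$ is taken}\},
\end{equation}
and there is a symmetric identity for $i>k'_j$.

\subsection{Proof of Theorem~\ref{thm:ordinal}}

Let $t$ be the least even integer above $64\ln n$. Let $K$ be the largest integer with $K(K+1)t\leq n/2$, so that $K=\Theta(\sqrt{n/\log n})$. Put $L=K(K+1)t$. Divide the numbers $1,\dots,L$ into $K$ consecutive groups of size $(K+1)t$.

\begin{lemma}\label{lem:cycle}
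There is a test market with no mutual pair in which any $t$ principal men and any $t$ principal women include men $i,i'$ and women $j,j'$ such that $i$ likes $j$, $j$ likes $i'$, $i'$ likes $j'$, and $j'$ likes $i$.
\end{lemma}

\begin{proof}
For each pair of principals on opposite sides, let an independent fair coin decide which of them likes the other. Two men and two women form such a cycle with probability $1/8$. Given $t$ men and $t$ women, split each set into $t/2$ sets of two. This yields $t^2/4$ independent trials. So the property fails with probability at most $n^{2t}(7/8)^{t^2/4}\leq\exp(2t\ln n-t^2/32)<1$.
\end{proof}

Fix this market. Suppose that no coalition of at most four agents $\alpha$-blocks $\pi$ under any representation, and put $c=1/\alpha$. The indicator function of an initial segment of a ranking is a limit of positive utilities that represent that ranking. Since blocking is defined by strict inequalities, no such coalition $\alpha$-blocks under these indicator utilities either.

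Each principal $a$ gets the reserve or better with probability at least $c$. Otherwise, give $a$ the indicator of those partners and give the reserve the indicator of $a$. Both have expected utility below $c$, and both get $1$ by marrying each other. By (F), it follows that each principal is taken with probability at most $1-c$.

Let $x(i,s)$ be the probability that man $i$ marries a woman whom he likes and who is in one of the groups $1,\dots,s$. Let $\bar x(r,s)$ be its average over the men in group $r$. Define $y(j,r)$ and $\bar y(s,r)$ in the same way for the women $j$ in group $s$. Counting the taken women in the first $s$ groups gives $\sum_r\bar x(r,s)\leq(1-c)s$. Likewise $\sum_s\bar y(s,r)\leq(1-c)r$. Hence
\[
\sum_{r,s}\bigl(\bar x(r,s)+\bar y(s,r)\bigr)\leq(1-c)K(K+1).
\]
Writing $\kappa=1+1/K$, we can thus fix $r$ and $s$ with $\bar x+\bar y\leq(1-c)\kappa$, where $\bar x=\bar x(r,s)$ and $\bar y=\bar y(s,r)$.

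At least $t$ men in group $r$ have $x(i,s)\leq\kappa\bar x$. If not, more than $Kt$ of them would exceed this value, and the sum over the group would exceed $(K+1)t\bar x$. Similarly, at least $t$ women in group $s$ have $y(j,r)\leq\kappa\bar y$. Among these agents take $i,i',j,j'$ as in Lemma~\ref{lem:cycle}. Give each of the two men the indicator of the women he likes in groups $1,\dots,s$. Give each of the two women the indicator of the men she likes in groups $1,\dots,r$. These sets are initial segments of their rankings.

Suppose that $(1-c)\kappa^2<c$. Then there is $\theta\in(0,1)$ with $\kappa\bar x<c\theta$ and $\kappa\bar y<c(1-\theta)$. Let the four agents form the couples $(i,j),(i',j')$ with probability $\theta$, and $(i',j),(i,j')$ otherwise. Each man gets $\theta$ and each woman gets $1-\theta$, so they $\alpha$-block. This contradiction shows that
\[
\alpha=1+\frac{1-c}{c}\geq1+\kappa^{-2}\geq2-\frac2K.
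\]
The theorem follows from the order of $K$. \qed

\subsection{Proof of Theorem~\ref{thm:osp}}

Let $L=\lfloor n/2\rfloor$. We identify a test market with its set $\omega$ of likes. We write $\omega+(i\to j)$ and $\omega-(i\to j)$ for the markets in which man $i$'s liking for woman $j$ is added and removed, and use $(j\to i)$ for her liking for him.

One elementary remark is used twice. Let the ranking $>^+$ be obtained from $>^-$ by raising $j$. Then
\begin{equation}\label{eq:raise}
b\geq^+b',\quad b'\geq^-b,\quad b\neq j\qquad\Longrightarrow\qquad b=b'.
\end{equation}

Fix a deterministic OSP mechanism $f$ and a market $\omega$. Say that a woman $j$ whom $i$ likes is \emph{critical for $i$ at $\omega$} if the plays at $\omega-(i\to j)$ and $\omega+(j\to i)$ part at a node of $i$, and $i$ marries $j$ at $\omega+(j\to i)$.

\begin{lemma}\label{lem:critical}
At most two women are critical for $i$ at $\omega$.
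\end{lemma}

\begin{proof}
Let $j$ be critical, and let $v_j$ be the node at which the two plays part. Every agent's ranking at $\omega$ is his or her ranking in one of those two markets. So the play at $\omega$ also passes through $v_j$.

Choose a critical $j$ for which $v_j$ comes earliest on the play at $\omega$, and let $b'$ be the wife of $i$ at $\omega-(i\to j)$. Let $b\neq j$ be any other critical woman. The play at $\omega+(b\to i)$ passes through $v_b$, and hence through $v_j$. In that market $i$ has the same ranking as at $\omega+(j\to i)$. This play therefore parts from the play at $\omega-(i\to j)$ at the node $v_j$. It ends with $i$ married to $b$. Applying \eqref{eq:osp} in both directions and then \eqref{eq:raise}, we get $b=b'$. So there is at most one such $b$.
\end{proof}

Now draw $f$ from the given lottery. Independently, draw $\omega$ by including each of the $2L^2$ possible likes independently with probability $p=L^{-3/5}$. For any possible like $e$ and any nonnegative function $G$,
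\begin{equation}\label{eq:measure}
\E\bigl[\mathbf 1\{e\notin\omega\}\,G(f,\omega+e)\bigr]\leq p^{-1}\,\E\bigl[\mathbf 1\{e\in\omega\}\,G(f,\omega)\bigr].
\end{equation}

Let $\omega^{ij}=\omega+(i\to j)+(j\to i)$. Let $Z$ count the pairs of principals $(i,j)$ such that neither likes the other at $\omega$, and such that in the market $\omega^{ij}$ they do not block the outcome of $f$. The bound on the blocking probability holds in each market $\omega^{ij}$, so
\begin{equation}\label{eq:Zlow}
\E Z\geq(1-\delta)(1-p)^2L^2.
\end{equation}
Let $Z_1,Z_2,Z_3$ count those of these pairs that satisfy, at $\omega^{ij}$, the first, second and third condition in \eqref{eq:cases}. Then $Z\leq Z_1+Z_2+Z_3$.

\medskip\noindent\emph{The terms $Z_1$ and $Z_2$.} If $(i,j)$ is counted in $Z_1$, the wife of $i$ at $\omega^{ij}$ is a woman he likes whose number is below $j$. By strategy-proofness and \eqref{eq:raise}, he has the same wife at $\omega+(j\to i)$. Applying \eqref{eq:measure} with $e=(j\to i)$ gives
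\[
\E Z_1\leq p^{-1}\,\E\sum_i\bigl|\{j>k_i: j\text{ likes }i\}\bigr|,
\]
where the right side refers to $\omega$ and to the outcome of $f$ at $\omega$. Let
\[
D_i=\max_{0\leq k\leq L}\Bigl|\,|\{j>k:j\text{ likes }i\}|-p(L-k)\Bigr|.
\]
Doob's $L^2$ maximal inequality gives $\E D_i\leq2\sqrt{pL}$. A given woman belongs to a mutual pair with probability at most $p^2L$. By (F), she is taken with probability at most $\delta+p^2L$. Using \eqref{eq:count},
\[
\E Z_1\leq\E\sum_i(L-k_i)+p^{-1}\sum_i\E D_i\leq(\delta+p^2L)\frac{L^2}{2}+\frac{2L^2}{\sqrt{pL}}.
\]
The same bound holds for $Z_2$.

\medskip\noindent\emph{The term $Z_3$.} At most $L$ pairs of principals are married at $\omega$. For any other pair counted in $Z_3$, the plays at $\omega$ and $\omega^{ij}$ must part, and they can do so only at a node of $i$ or of $j$. If it is a node of $i$, then $j$ is critical for $i$ at $\omega+(i\to j)$. By \eqref{eq:measure} and Lemma~\ref{lem:critical}, the expected number of such pairs is at most $2L/p$. The other case is symmetric. Hence $\E Z_3\leq L+4L/p$.

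\medskip
Combine these bounds with \eqref{eq:Zlow} and divide by $L^2$:
\[
(1-\delta)(1-p)^2\leq\delta+p^2L+\frac4{\sqrt{pL}}+\frac1L+\frac4{pL}=\delta+O(L^{-1/5}).
\]
Thus $\delta\geq1/2-O(n^{-1/5})$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}

We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Two parties hold sets $A,B\subseteq\{1,\dots,N\}$ with $|A\cap B|\leq1$. There is $c_0>0$ such that any protocol with shared randomness that decides whether $A\cap B$ is empty, with probability at least $2/3$ on each input, uses at least $c_0N$ bits in the worst case.

Let $L=\lfloor n/2\rfloor$, $N=L^2$ and $\gamma=(1/2-\delta)/3$. Fix $\eta\in(0,1/2)$ with $H(\eta)<c_0/2$, where $H$ is the binary entropy. A subset of $\{1,\dots,N\}$ with at most $\eta N+1$ elements can be described in $H(\eta)N+O(\log N)$ bits. Given a matching protocol that uses at most $Q$ bits, we construct a protocol for deciding whether $A\cap B$ is empty. If $|A|\leq\eta N+1$, the first party sends $A$. Assume therefore that $T=A\setminus B$ has at least $\eta N$ elements.

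A \emph{trial} goes as follows. The parties draw a uniformly random bijection $\phi$ from $\{1,\dots,N\}$ to the pairs of principals. Man $i$ likes woman $j$ if $(i,j)\in\phi(A)$, and she likes him if $(i,j)\in\phi(B)$. They run the matching protocol, and spend $2L$ more bits announcing which principals like their partners. Both then know the set $Y$ of pairs of principals that satisfy one of the conditions in \eqref{eq:cases}. An element $z$ is \emph{flagged} if $\phi(z)\in Y$.

An element of $A\cap B$ corresponds to a mutual pair, so it is flagged with probability at least $1-\delta\geq1/2+\gamma$. We claim that, for large $n$, each $z\in T$ is flagged with probability at most $1/2-\gamma$.

There is at most one mutual pair. By (F), each principal outside it is taken with probability at most $\delta$. So \eqref{eq:count} gives $\E|Y|\leq\delta N+3L$. For a fixed set $Y_0$ of pairs, Hoeffding's (1963) inequality for sampling without replacement gives
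\[
\Pr\left(\frac{|\phi(T)\cap Y_0|}{|T|}>\frac{|Y_0|}{N}+\gamma\right)\leq e^{-2\gamma^2\eta N}.
\]
The set $Y$ is determined by a matching and $2L$ bits, so it has at most $n!\,4^L=e^{o(N)}$ possible values. A union bound over them yields
\[
\E\,\frac{|\phi(T)\cap Y|}{|T|}\leq\delta+\gamma+o(1).
\]
The market depends on $\phi$ only through $\phi(A)$ and $\phi(B)$. All elements of $T$ are therefore flagged with the same probability, which is the expectation just bounded. Since $\delta+2\gamma=1/2-\gamma$, the claim follows.

Run $R$ independent trials, where $R$ is a constant with $e^{-2\gamma^2R}\leq\eta/10$. The first party keeps the elements of $A$ that are flagged in more than half of them. By Hoeffding's inequality, a common element is lost with probability at most $\eta/10$, and each element of $T$ is kept with probability at most $\eta/10$. By Markov's inequality, more than $\eta N$ elements of $T$ are kept with probability at most $1/10$. The first party sends the kept set if it has at most $\eta N+1$ elements, and the second reports whether it meets $B$. If it is larger, they answer arbitrarily. The answer is right with probability at least $4/5$. Hence
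\[
R(Q+2L)+H(\eta)N+O(\log N)\geq c_0N,
\]
and $Q=\Omega(n^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

Choose $c<1/2$ and $K\geq1$ with $(1+1/K)/c\leq\alpha$. Then choose $\gamma\in(0,1)$ so small that
\[
c'=\frac{cK^\gamma}{1-\gamma}<\frac12,
\]
and define $B$ by $B^\gamma=2n/(1/2-c')$.

Given a vector $z\in[1,B]^{M\cup W}$, and agents $a$ and $b$ on opposite sides, put
\[
F_a(b)=c\min\left\{1,\ \frac{Kz_a}{\min_{b'\geq_ab}z_{b'}}\right\}.
\]
This is nondecreasing as $b$ moves down the ranking of $a$. Let $x_a(b)\geq0$ be its increments, so that $F_a(b)=\sum_{b'\geq_ab}x_a(b')$. We think of $x_a(b)$ as the probability with which $a$ claims $b$. The claims of $a$ total at most $c$. Let $\ell_b=\sum_ax_a(b)$ be the total claim on $b$.

The map that replaces each $z_b$ by the point of $[1,B]$ nearest to $z_b+\ell_b-1/2$ is continuous. By Brouwer's theorem it has a fixed point $z$. At this point, $\ell_b\geq1/2$ if $z_b>1$, and $\ell_b\leq1/2$ if $z_b<B$.

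We show that $z_b<B$ for all $b$. If $x_a(b)>0$, then $z_b=\min_{b'\geq_ab}z_{b'}$, so $z_b\leq cKz_a/F_a(b)$. Hence
\[
\sum_bx_a(b)z_b^\gamma\leq(cKz_a)^\gamma\int_0^cy^{-\gamma}\,dy=c'z_a^\gamma.
\]
Summing over $a$ gives
\[
\frac12\Bigl(\sum_bz_b^\gamma-2n\Bigr)\leq\sum_b\ell_bz_b^\gamma\leq c'\sum_az_a^\gamma.
\]
So $\sum_bz_b^\gamma\leq n/(1/2-c')<B^\gamma$, as required. It follows that $\ell_b\leq1/2$ for all $b$.

The matrix with entries $x_i(j)+x_j(i)+(1/2-c)/n$ thus has row and column sums at most one. Raise it to a bistochastic matrix, and let $\pi$ be a lottery with those marginals. Only the rankings have been used so far.

Now take a representation, and set $\lambda_a=z_a/U_a(\pi)$. Agent $a$ gets $b$ or better with probability at least $F_a(b)\geq c\min\{1,Kz_a/z_b\}$. So $U_a(\pi)\geq F_a(b)U_a(b)$, and
\[
\lambda_aU_a(b)\leq\frac{z_a}{F_a(b)}\leq\frac{z_a+z_b/K}{c}.
\]
Adding the same inequality with $a$ and $b$ exchanged bounds the left side of \eqref{eq:nt} by $\alpha(z_a+z_b)$, which is its right side.

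Finally, $(1/2-c)/n\leq U_a(\pi)\leq1$, because first choices are worth $1$. All the weights therefore lie between $1$ and $Bn/(1/2-c)=O(n^{1+1/\gamma})$. After rescaling to sum to one, they are at least $n^{-g}$ for a constant $g$ that depends only on $\alpha$. The last assertion is \eqref{eq:welfare} with $S=M\cup W$. \qed

\end{document}
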